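\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage[letterpaper,margin=54pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\eps{\varepsilon}
\def\CM{C_{\mathrm{Markov}}}
\def\bA{\mathbf{A}}
\def\bB{\mathbf{B}}
\def\bO{\mathbf{O}}

\begin{document}
\title{A Short Proof that Binary First-Order Markovian Protocols Can Be Simulated at Shannon Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider alternating two-party protocols in which each bit is a function of the preceding bit, the function being known only to the speaker. Ben-Yishai, Shayevitz and Kim proved that these protocols can be reliably simulated over a pair of binary symmetric channels with crossover probability $\eps$ at every rate below $1-h(\eps)$. We give a simpler proof. The parties cut the protocol into blocks of fixed length and run every block as though the bit preceding it were zero. A wrong guess complements exactly the bits that come before the first constant function of the block, so it can be repaired once each party has named its own first constant function. The scheme has no preliminary phase and treats all positions in a block alike. The only outside result it uses is the channel coding theorem.
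\end{abstract}

\section{Introduction}
Alice and Bob take turns sending one bit each, and so produce a transcript
\[
A_1,B_1,A_2,B_2,\ldots,A_n,B_n .
\]
Each bit is computed from what its sender has heard, by a function that the other party does not know. We ask how many transmissions they need to reproduce this transcript when the link in each direction is a binary symmetric channel (BSC), which flips every bit independently with probability $\eps$. A scheme that makes $\tilde n$ channel uses in total has rate $2n/\tilde n$. The benchmark is the Shannon capacity $1-h(\eps)$, where $h$ is the binary entropy function.

Schulman \cite{schulman} proved that a positive rate suffices for all protocols whenever $\eps\ne1/2$. For small $\eps$, Kol and Raz \cite{kolraz} obtained the rate $1-O(\sqrt{h(\eps)})$, and Haeupler \cite{haeupler} obtained $1-O(\sqrt\eps)$ in a model that permits an adaptive order of speakers. Haeupler and Velingker \cite{hv} reached $1-O(h(\eps))$ for protocols whose messages are sufficiently long on average.

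Ben-Yishai, Shayevitz and Kim \cite{bsk17} introduced \emph{first-order Markovian} protocols, in which each bit depends only on the one before it, and proved in \cite{bsk18} that they can be simulated at Shannon capacity. Together with Oshman \cite{bkos}, they extended this to all two-state protocols. Their method, which we also use, is to cut the protocol into blocks and to code across the blocks. The obstacle is that each block needs the last bit of the previous one. These papers overcome it in three ways.
\begin{enumerate}
\item \emph{Variable blocks} \cite[Sec.~IV]{bsk18}. The cuts are placed at constant functions. Two simulation methods are then combined, in a manner that depends on the number of blocks.
\item \emph{Lookahead} \cite[Sec.~V]{bsk18}, \cite[Sec.~V]{bkos}. The last bit of each block is computed beforehand by an auxiliary interactive protocol. It finds the position and value of the last constant function, and then a parity of the functions that follow.
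\item \emph{Exhaustive simulation} \cite[Secs.~IV-C and~V]{bkos}, attributed there to \cite{bsk19} in the Markovian case. The parties begin by locating the first constant function of each block. Before that position they send descriptions of their functions, and after it they run the protocol. This gives the transcript of the block for both possible inputs.
\end{enumerate}

In this note the parties simply run each block, unchanged, from the input $0$, and repair the result afterwards. The closest precedent is exhaustive simulation, which conveys the same information and already uses the merging of the two transcripts at the first constant function. Our simplification is that the ordinary run from $0$ serves on both sides of that position. No preliminary agreement, function descriptions or change of method are then needed, and correctness reduces to the single identity \eqref{eq:repair}. We also keep the block length fixed, so that the plain coding theorem replaces the error exponent estimates of \cite{bsk18,bkos}. This smaller saving could be made in the second and third approaches as well.

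The idea of running first and repairing later also has precedents. In \cite[Scheme~\#2]{bsk17} it is used to undo channel errors, each up to the next constant function, at a rate below capacity. Here the only errors to undo are wrong guesses, which occur at known places, as far apart as we wish. Computing a block from an assumed input is also a familiar device in fast adders \cite{bedrij} and in the parallel evaluation of linear recurrences; see, e.g., \cite{maleki}.

\section{Markovian Protocols and Their Capacity}
A binary first-order Markovian protocol consists of functions $f_1,\ldots,f_n$ held by Alice and $g_1,\ldots,g_n$ held by Bob, all from $\{0,1\}$ to $\{0,1\}$. Its transcript is given by
\[
B_0=0,\qquad A_i=f_i(B_{i-1}),\qquad B_i=g_i(A_i).
\]
In each channel use of a simulation scheme, one party sends a bit computed from its own functions and the bits it has received. The identity of the speaker may be fixed in advance or determined by the earlier channel outputs. The error probability $P_e$ is the probability that at least one party outputs a wrong transcript, maximized over the protocol. A number $R$ is \emph{achievable} if for all large $n$ there are schemes of rate at least $R$, with $P_e\to0$. Let $\CM(\eps)$ be the supremum of the achievable rates, taken to be zero if no positive rate is achievable.

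\begin{theorem}[Ben-Yishai, Shayevitz and Kim \cite{bsk18}]\label{thm:main}
For every $\eps\in[0,1]$, $\CM(\eps)=1-h(\eps)$.
\end{theorem}

The substance of the theorem is achievability. We prove it in the next two sections, with a deterministic scheme whose order of speakers is fixed. The upper bound is standard, and is treated as immediate in \cite{bsk18}. We include the usual argument for completeness.

\begin{proof}[Proof of the upper bound]
Take all functions to be constant, with values forming independent uniform strings $\bA,\bB\in\{0,1\}^n$. Let $O_j$ be the output of the $j$th channel use, and let $\bO^j=(O_1,\ldots,O_j)$. Fano's inequality for each party and the chain rule give
\[
2n(1-P_e)-2\le\sum_{j=1}^{\tilde n}\Big[I(\bA;O_j\mid\bB,\bO^{j-1})+I(\bB;O_j\mid\bA,\bO^{j-1})\Big].
\]
Given a value of $\bO^{j-1}$, the speaker is determined, and $O_j$ is a function of the speaker's string plus fresh noise. Hence one term in the bracket vanishes and the other is at most $1-h(\eps)$. Therefore $(2n/\tilde n)(1-P_e-1/n)\le1-h(\eps)$, and we let $n\to\infty$.
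\end{proof}

\section{Building Blocks}

\subsection{Running a Block from a Guessed Input}
A \emph{block} consists of $2m$ consecutive functions of the protocol, which we rename $\phi_1,\ldots,\phi_{2m}$. Alice holds those in odd positions and Bob those in even positions. If $x_0$ is the bit preceding the block, then the true transcript of the block is given by $x_t=\phi_t(x_{t-1})$. Define the \emph{trial transcript} by
\[
y_0=0,\qquad y_t=\phi_t(y_{t-1}).
\]

\begin{lemma}\label{lem:repair}
Let $s$ be the position of the first constant function in the block, with $s=\infty$ if there is none. Then for $1\le t\le 2m$,
\begin{equation}\label{eq:repair}
x_t=\begin{cases}y_t\oplus x_0,& t<s,\\ y_t,& t\ge s.\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
A nonconstant function on $\{0,1\}$ takes equal bits to equal bits and distinct bits to distinct bits. So $x_t\oplus y_t$ keeps its initial value $x_0$ as long as $t<s$. The constant function $\phi_s$ makes the two runs agree, and from then on they remain equal.
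\end{proof}

\subsection{Coding Across Blocks}
We use Shannon's coding theorem \cite{shannon}, \cite[Thm.~7.7.1]{ct} in the following form. Fix $0<R_b<1-h(\eps)$. For every $p$ there is a code that conveys $p$ bits in $\lceil p/R_b\rceil$ uses of the BSC, such that each message is decoded incorrectly with probability at most $\delta_p$, where $\delta_p\to0$ as $p\to\infty$. The next lemma is the vertical coding of \cite{bsk18}.

\begin{lemma}\label{lem:parallel}
Consider a noiseless exchange of $L$ bits with a fixed order of speakers. Any $p$ instances of it can be carried out in $L\lceil p/R_b\rceil$ uses of the BSCs, with probability at most $L\delta_p$ that any bit is decoded incorrectly.
\end{lemma}
\begin{proof}
For $t=1,\ldots,L$, the sender of the $t$th bit computes that bit in all $p$ instances, using what has been decoded so far, and sends the $p$ bits as one codeword. Each codeword meets fresh noise, so it is decoded incorrectly with probability at most $\delta_p$. Now apply the union bound.
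\end{proof}

\section{The Capacity Achieving Scheme: Guess and Repair}
\begin{proof}[Proof of achievability in Theorem~\ref{thm:main}]
Let $0<R<R_b<1-h(\eps)$. Fix $m$ so large that
\[
\frac{m}{m+\ell}\,R_b>R,\qquad\text{where }\ell=\lceil\log_2(m+1)\rceil .
\]
Cut the protocol into $p=\lceil n/m\rceil$ blocks, padding the last one with constant functions. For each block, consider the following exchange.
\begin{enumerate}
\item Alice and Bob run the block from the input $0$, sending $y_1,\ldots,y_{2m}$ in turn.
\item Each party sends the position of its own first constant function in the block, or $\infty$ if it has none. There are $m+1$ possible values for each party, so this takes $\ell$ bits each.
\end{enumerate}
This exchange has $L=2(m+\ell)$ bits and a fixed order of speakers, and it uses nothing from outside the block. The parties therefore carry out all $p$ exchanges by Lemma~\ref{lem:parallel}. There is no other communication.

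Suppose no decoding error occurs. Then for every block both parties know the trial transcript, and they know $s$, which is the smaller of the two announced positions. Each party now applies \eqref{eq:repair} to the blocks in order. For the first block $x_0=B_0=0$, and for each later block $x_0$ is the last bit of the block just recovered. Both parties thus obtain the true transcript.

Since $m$ and $L$ do not depend on $n$, as $n\to\infty$ we have
\[
P_e\le L\delta_p\to0,\qquad
\frac{2n}{\tilde n}=\frac{2n}{L\lceil p/R_b\rceil}\to\frac{m}{m+\ell}\,R_b>R .
\]
Hence every positive $R<1-h(\eps)$ is achievable.
\end{proof}

\section{Remarks on Other Models}
The channel enters the achievability proof only through the coding theorem. The same scheme therefore achieves every rate below Shannon capacity when the two BSCs are replaced by independent copies of any discrete memoryless channel. For binary-input channels, this conclusion is already contained in \cite{bkos}.

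The binary alphabet of the protocol, on the other hand, is essential to Lemma~\ref{lem:repair}. Over a larger alphabet, a nonconstant function need not be one-to-one, and knowing that two symbols differ does not determine one from the other. We make no claim about larger alphabets or longer memory, and we do not reprove the more general two-state theorem of \cite{bkos}.

\end{document}
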